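# A short proof of the asymptotic optimality of Transductive Confidence Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk showed in 2002 that each probability distribution $P$ of examples gives rise to a Transductive Confidence Machine (TCM) that is well-calibrated under every distribution and, under $P$, makes the least possible long-run proportion of uncertain predictions. This note gives a short self-contained proof. Up to a vanishing error, the p-value of the true label is a uniform random variable, and the p-value of a label other than the Bayes label is a fixed function of a uniform random variable. The optimal proportion is, by definition, the inverse of that function. Calibration and optimality therefore both follow from the strong law of large numbers, and ties need no separate treatment. We also point out that the randomised version of the theorem needs a proviso at the confidence level of exactly 100%.

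## 1 Region predictors

We work in the on-line setting of [7]. An *example* is a pair $z=(x,y)$ in $\mathbf Z:=\mathbf X\times\mathbf Y$, where the *object* $x$ lies in a measurable space $\mathbf X$ and the *label* $y$ lies in a non-empty finite set $\mathbf Y$. Nature draws examples $(x_1,y_1),(x_2,y_2),\ldots$ independently from a distribution $Q$ and discloses them as follows:

FOR $n=1,2,\ldots$:
  Predictor is shown $x_n$
  Predictor announces a set $\Gamma_n\subseteq\mathbf Y$
  Predictor is shown $y_n$
END FOR.

Trial $n$ is an *error* if $y_n\notin\Gamma_n$, and it is *uncertain* if $|\Gamma_n|>1$. We write $\mathrm{err}_n$ and $\mathrm{unc}_n$ for the indicators of these events, and $\mathrm{Err}_n$ and $\mathrm{Unc}_n$ for their sums over the first $n$ trials.

A *region predictor* specifies, for each *significance level* $\delta\in[0,1]$, a measurable rule for computing $\Gamma_n$ from the data seen so far. The sets must shrink, or stay the same, as $\delta$ grows.

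## 2 Calibration and asymptotic optimality

A region predictor is *well-calibrated* under $Q$ if $\limsup_n\mathrm{Err}_n/n\le\delta$ almost surely at each level $\delta$. It is *universally well-calibrated* if this is so for all $Q$.

Fix a distribution $P$ on $\mathbf Z$, regarded as a guess at $Q$. Fix also a version $P(y\mid x)$ of its conditional probabilities and a measurable choice of the *Bayes label* $\hat y(x)\in\arg\max_yP(y\mid x)$. The *predictability* and its distribution function are

$$f(x):=P(\hat y(x)\mid x)\in(0,1],\qquad F(\beta):=P\{f\le\beta\}.$$

We call $P$ *regular* when $F$ is continuous. The part of the unit square lying below the graph of $F$ and above height $u$ has area

$$H(u):=\int_0^1(F(\beta)-u)^+\,d\beta,$$

where $s^+:=\max(s,0)$. The *success curve* of $P$ is the inverse of $H$:

$$\mathbf S(\delta):=\inf\{u\in[0,1]:H(u)\le\delta\}.\tag{1}$$

When $Q=P$, the *performance curve* $\mathbf P(\delta)$ of a predictor is the least constant that almost surely bounds $\limsup_n\mathrm{Unc}_n/n$ from above. The predictor is *asymptotically optimal* under $P$ if $\mathbf P=\mathbf S$. The name is justified by the following result. (All theorems here are due to Vovk and are numbered as in [7]; the proofs are in the appendix.)

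**Theorem 1** *Let $Q=P$. Every region predictor that is well-calibrated under $P$ satisfies, for each $\delta\in[0,1]$,*

$$\liminf_{n\to\infty}\frac{\mathrm{Unc}_n}{n}\ge\mathbf S(\delta)\qquad a.s.$$

In [7] this bound supplies one half of the equality $\mathbf P=\mathbf S$ for TCM. We obtain that equality directly. For completeness we also give a brief proof of the bound, based on Chow's device [2] of charging a fixed price for each refusal to decide.

## 3 Transductive Confidence Machine

A TCM, now usually called a conformal predictor, keeps the labels that do not make the new example look too strange beside the old ones. We need only the case where strangeness is measured by a fixed measurable function $a:\mathbf Z\to\mathbb R$. Put $\alpha_i:=a(x_i,y_i)$ and, for $t\in\mathbb R$ and $\tau\in[0,1]$, define the *p-value*

$$p_n(t,\tau):=\frac{\tau\,\#\{i<n:\alpha_i>t\}+(1-\tau)\bigl(1+\#\{i<n:\alpha_i\ge t\}\bigr)}{n}.\tag{2}$$

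It is non-increasing in both $t$ and $\tau$. The TCM determined by $a$ predicts

$$\Gamma_n:=\{y\in\mathbf Y:p_n(a(x_n,y),0)>\delta\}.\tag{3}$$

Non-zero values of $\tau$ will appear in §5.

## 4 The optimal TCM

The *$P$-TCM* is the TCM determined by

$$a(x,y):=\begin{cases}0&\text{if }y=\hat y(x)\\ f(x)&\text{otherwise.}\end{cases}\tag{4}$$

From now on $a$ denotes this function. The main theorem of [7], in its deterministic form, is as follows.

**Theorem 2** *If $P$ is regular, the $P$-TCM is universally well-calibrated and is asymptotically optimal under $P$. In fact, when $Q=P$,*

$$\lim_{n\to\infty}\frac{\mathrm{Unc}_n}{n}=\mathbf S(\delta)\qquad a.s.\tag{5}$$

*for each $\delta\in[0,1]$.*

Several later results are related to this one. In [9] a different predictor attains the success curve without knowledge of $P$. In [10] the scores minimising the probability of an uncertain prediction are identified in an idealised setting, with finite $\mathbf X$ and an infinite training sequence. For finite-sample optimality under another criterion, the expected size of $\Gamma_n$, see [6].

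## 5 Randomised region predictors

Let $\tau_1,\tau_2,\ldots$ be uniform on $[0,1]$ and independent of each other and of the examples. A *randomised region predictor* may also use $\tau_1,\ldots,\tau_n$ at trial $n$.

**Theorem 1r** *Theorem 1 remains true for randomised region predictors.*

The *$P$-rTCM* is obtained by putting $\tau_n$ in place of $0$ in (3). This agrees with the three-case definition in [7], §5. Indeed, let $m_>$ and $m_\ge$ count those of the $n$ scores, the candidate's included, that are respectively greater than and at least the candidate's. Then $np_n=\tau_nm_>+(1-\tau_n)m_\ge$. This exceeds $n\delta$ if $m_>>n\delta$, fails to do so if $m_\ge\le n\delta$, and otherwise does so exactly when $\tau_n<(m_\ge-n\delta)/(m_\ge-m_>)$.

**Theorem 2r** *Let $P$ be arbitrary. The $P$-rTCM is perfectly calibrated: for every $Q$ and every $\delta\in[0,1]$,*

$$\lim_{n\to\infty}\frac{\mathrm{Err}_n}{n}=\delta\qquad a.s.\tag{6}$$

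*When $Q=P$, it satisfies (5) for every $\delta\in(0,1]$. It satisfies (5) for $\delta=0$ if and only if $P\{f=1\}=0$ or $|\mathbf Y|=1$.*

The proviso about $\delta=0$ is absent from [7], but it cannot be dropped. If $\mathbf Y=\{0,1\}$ and the label is always $0$, then $\mathbf S(0)=0$, whereas at level $0$ the $P$-rTCM almost surely outputs both labels at every trial.

The idea of the proof is to give the $n$th object the *height*

$$u_n:=\tau_nF(f(x_n))+(1-\tau_n)F(f(x_n)-),$$

which is uniformly distributed under $P$. All labels other than $\hat y(x_n)$ have the same p-value, and this turns out to be $H(u_n)+o(1)$. The frequency of uncertain trials is therefore the length of $\{u\in[0,1]:H(u)>\delta\}$, which is $\mathbf S(\delta)$ by (1).

The ingredients are known. Heights, and the reading of areas under $F$ as probabilities of misclassification, occur in the proof in [7]; the latter is a form of Chow's relation between error and reject rates [2]. The uniformity of heights is the classical randomised probability integral transform (see, e.g., [4]). For continuous $F$ it is used in [3], together with uniform convergence of the empirical distribution function, to control the probability of rejection. The limiting p-values are the idealised p-values of [10], and comparison with such a limit is a standard method (cf. [1], Chapter 5). The simplification comes from evaluating the area at each object's own height. In [7] it is evaluated at a level just above $\mathbf S(\delta)$, which gives only an upper bound and leads to a case analysis according to the jumps of $F$.

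## 6 Conclusion

The proof of Theorems 2 and 2r in [7] has three separate parts. Calibration is quoted from [8]. The inequality $\mathbf P\ge\mathbf S$ uses the martingale strong law, the Neyman–Pearson lemma and the convexity of $\mathbf S$. The inequality $\mathbf P\le\mathbf S$ is split into three cases, two of which use Hoeffding's inequality and the Borel–Cantelli lemma. Here one approximation, applied twice, replaces all three parts. The only limit theorem it takes on trust is Borel's strong law for frequencies of independent events of equal probability.

Two things lie beyond this argument:

- It relies on the strangeness function being fixed in advance, as (4) is. It does not give the results of [8] and [9] on strangeness measures that depend on the data.
- Like the theorems it proves, it is asymptotic. It does not show that the errors of the $P$-rTCM are exactly independent, as [8] does.

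## Appendix: Proofs

### Properties of distribution functions and of the area $H$

For any distribution function $K$, write

$$K(t,\tau):=\tau K(t)+(1-\tau)K(t-).$$

The first lemma collects three textbook facts. We include their proofs to keep the note self-contained.

**Lemma 1** *Let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d. real random variables with distribution function $K$.*

1. *If $\tau$ is uniform on $[0,1]$ and independent of $\xi$, then $K(\xi,\tau)$ is uniform on $[0,1]$.*
2. *(Glivenko–Cantelli) Almost surely, the empirical distribution function $K_n$ of $\xi_1,\ldots,\xi_n$ tends to $K$ uniformly.*
3. *If $\eta_n-\xi_n\to0$ a.s. and $\mathbb P\{\xi=\delta\}=0$, then $\#\{i\le n:\eta_i>\delta\}/n\to\mathbb P\{\xi>\delta\}$ a.s.*

**Proof** 1. Given $u\in(0,1)$, choose $t\in\mathbb R$ and $s\in[0,1]$ with $K(t,s)=u$. The event $\{\xi<t\}\cup\{\xi=t,\ \tau\le s\}$ has probability $u$, and $K(\xi,\tau)$ is at most $u$ on it and at least $u$ off it. Thus $\mathbb P\{K(\xi,\tau)<u\}\le u\le\mathbb P\{K(\xi,\tau)\le u\}$ for all $u\in(0,1)$, which forces uniformity.

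2. Fix $m$ and let $t_j:=\inf\{t:K(t)\ge j/m\}$ for $0<j<m$. By the strong law, $K_n(t_j)\to K(t_j)$ and $K_n(t_j-)\to K(t_j-)$ a.s. The points $t_j$ cut the line into open intervals on each of which $K$ varies by at most $1/m$. Monotonicity gives $\limsup_n\sup_t|K_n(t)-K(t)|\le1/m$ a.s., and $m$ is arbitrary.

3. For each $m$, almost surely $\mathbf 1\{\xi_n>\delta+1/m\}\le\mathbf 1\{\eta_n>\delta\}\le\mathbf 1\{\xi_n>\delta-1/m\}$ for all large $n$. Apply the strong law to the outer terms and let $m\to\infty$. ∎

If $t\in[0,1]$ and $F(t-)\le u\le F(t)$, then $F-u$ is non-positive to the left of $t$ and non-negative to the right, so that

$$H(u)=\int_t^1(F(\beta)-u)\,d\beta.\tag{7}$$

**Lemma 2** *Let $G$ be the distribution function of $a$ under $P$.*

1. *For $t\in(0,1]$ and $\tau\in[0,1]$, we have $1-G(t,\tau)=H(F(t,\tau))$.*
2. *If $u$ is uniform on $[0,1]$ and $\delta>0$, then $\mathbb P\{H(u)>\delta\}=\mathbf S(\delta)$ and $\mathbb P\{H(u)=\delta\}=0$.*

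**Proof** 1. Given $x$, the score $a$ equals $f(x)$ with probability $1-f(x)=\int_0^1\mathbf 1\{f(x)\le\beta\}\,d\beta$, and equals $0$ otherwise. As $t>0$, Fubini's theorem gives

$$\begin{aligned}1-G(t)&=\int_0^1P\{t<f\le\beta\}\,d\beta=\int_t^1(F(\beta)-F(t))\,d\beta,\\ 1-G(t-)&=\int_0^1P\{t\le f\le\beta\}\,d\beta=\int_t^1(F(\beta)-F(t-))\,d\beta.\end{aligned}$$

Average these with weights $\tau$ and $1-\tau$, and apply (7) with $u=F(t,\tau)$.

2. Since $H$ is non-increasing and $H(1)=0$, (1) shows that $H>\delta$ to the left of $\mathbf S(\delta)$ and $H\le\delta$ to the right. This gives the first equality. If $H(v)=\delta>0$, then $F>v$ on a subset of $[0,1]$ of positive length, so $H(v')>\delta$ for all $v'<v$. Hence $H$ takes the value $\delta$ at most once. ∎

### Proof of Theorems 1 and 1r

Nothing in this subsection is needed for Theorems 2 and 2r.

Fix $\delta$ and $t\in[0,1]$, and charge Predictor $\mathrm{err}_n+(1-t)\,\mathrm{unc}_n$ at trial $n$. Given the earlier trials, $x_n$ and $\tau_n$, the expected charge is at least $1-t$ if $|\Gamma_n|>1$, and at least $1-f(x_n)$ otherwise. Given only the earlier trials, it is therefore at least

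$$\mathbb E\bigl(1-\max(t,f(x_n))\bigr)=\int_t^1F(\beta)\,d\beta.$$

Averages of uniformly bounded martingale differences tend to $0$ a.s. (see [5], Theorem VII.5.4), so the lower limit of the average charge obeys the same bound. Put $B:=\liminf_n\mathrm{Unc}_n/n$. Since $\limsup_n\mathrm{Err}_n/n\le\delta$ a.s., we get

$$\delta+(1-t)B\ge\int_t^1F(\beta)\,d\beta\qquad\text{a.s.}$$

Almost surely this holds for all rational $t\in[0,1]$ at once, and so, by continuity, for all $t\in[0,1]$. Choose $t$ with $F(t-)\le B\le F(t)$. Then (7) gives $H(B)\le\delta$, whence $B\ge\mathbf S(\delta)$. ∎

### Proof of Theorems 2 and 2r

Let $G$ be the distribution function of $a$ under $Q$, and let $G_n$ be the empirical distribution function of $\alpha_1,\ldots,\alpha_n$. By (2), $p_n(t,\tau)$ is within $1/n$ of $1-G_n(t,\tau)$. Uniform convergence carries over to left limits, so Lemma 1(2) gives

$$\sup_{t,\tau}\bigl|p_n(t,\tau)-(1-G(t,\tau))\bigr|\to0\qquad\text{a.s.}\tag{8}$$

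We use this first with $t=\alpha_n$ and then with $t=f(x_n)$.

*Calibration.* The $P$-rTCM avoids an error at trial $n$ exactly when $p_n(\alpha_n,\tau_n)>\delta$. By (8),

$$p_n(\alpha_n,\tau_n)=1-G(\alpha_n,\tau_n)+o(1)\qquad\text{a.s.}$$

The variables $1-G(\alpha_n,\tau_n)$ are i.i.d., and they are uniform by Lemma 1(1). So Lemma 1(3) gives (6). Since $p_n(t,0)\ge p_n(t,\tau_n)$, the $P$-TCM errs only when the $P$-rTCM does, and hence it is universally well-calibrated.

*Optimality.* Let $Q=P$, $\delta>0$ and $|\mathbf Y|\ge2$. The label $\hat y(x_n)$ has score $0$ and every other label has score $f(x_n)>0$. As $p_n$ is non-increasing in $t$, trial $n$ is uncertain exactly when $p_n(f(x_n),\tau_n)>\delta$. By (8) and Lemma 2(1),

$$p_n(f(x_n),\tau_n)=H(u_n)+o(1)\quad\text{a.s.},\qquad\text{where }u_n=F(f(x_n),\tau_n).$$

The $u_n$ are i.i.d., and they are uniform by Lemma 1(1). Lemma 1(3) with $\xi_n=H(u_n)$, together with Lemma 2(2), gives (5) for the $P$-rTCM. If $F$ is continuous, replacing $\tau_n$ by $0$ leaves $u_n$ unchanged, so the same lines prove (5) for the $P$-TCM.

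*Degenerate cases.* If $|\mathbf Y|=1$, then $f\equiv1$ and $H\equiv0$, and both sides of (5) vanish. If $|\mathbf Y|\ge2$ and $\delta=0$, all p-values of either predictor are almost surely positive, so $\mathrm{Unc}_n=n$. On the other hand, $H(u)=0$ exactly when $u\ge F(1-)$, so $\mathbf S(0)=1-P\{f=1\}$. Thus (5) holds in this case if and only if $P\{f=1\}=0$, a condition that every regular $P$ satisfies. ∎
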